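# Sharp Bounds on the First-Order Bias Constant of the Kernel Conditional Hazard Estimator at Almost Every Curve

Claude

*Autonomous unpublished manuscript*

**Abstract:** With a functional covariate, exact error expansions of the kernel conditional hazard estimator begin with a bias term $\mathcal B(x)h_K$. We ask how large the constant $\mathcal B(x)$ can be, when it exists, at a curve drawn from the law of the covariate. The model is continuously differentiable, and the law is any law on a separable Banach space. In an infinite-dimensional Hilbert space, $|\mathcal B|$ is almost surely at most $1/\sqrt2$ times the norm of the derivative of the hazard, and this factor is attained. We also find the sharp factor for $\ell^p$ ($1<p<\infty$), $L^p[0,1]$ ($2\le p<\infty$) and $C[0,1]$. It is $0$ in finite dimension and at least $1-1/\sqrt2$ in every infinite-dimensional space. Finally, the density hypothesis under which Belkhir, Rabhi and Soltani computed $\mathcal B$ forces it to vanish almost everywhere, and can hold at almost every curve only for a finite-dimensional covariate.

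**Keywords:** Asymptotic bias, conditional hazard function, functional data, geometry of Banach spaces, kernel estimation, small ball probabilities.

## 1 Introduction

Kernel estimation of a hazard rate given a functional covariate was introduced by Ferraty *et al.* [8]. Belkhir *et al.* [2] gave an expansion of the error of this estimator with explicit constants. Its bias contains a term proportional to the bandwidth $h_K$ of the covariate. For a vector covariate with a smooth positive density, no such term appears.

The same term occurs in functional regression. Ferraty *et al.* [7] express its coefficient through a derivative which they assume to exist and, for their central limit theorem, to be nonzero. Chowdhury and Chaudhuri [4] bound the error of kernel estimators from below under an assumed lower bound on the bias. For general laws and Lipschitz targets, the recent work of Schafgans and Zinde-Walsh [11] bounds the smoothing bias by $O(h_K)$. The coefficient is governed by the centre of mass of a small ball. In $\mathbb R^d$ this centre of mass has been studied in connection with rectifiability; see Villa [13] and the work of Mattila and of Mayboroda and Volberg discussed there.

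These statistical results are stated at a fixed curve $x$, but the estimator is used at a new curve drawn from the population. We therefore ask: *which values can the first-order bias constant take on a set of curves of positive probability?* We know of no published bound, valid for all laws on an infinite-dimensional space, that improves on the trivial one, namely the norm of the derivative of the target.

For continuously differentiable models, we prove that the best factor $\kappa$ in front of that norm is as follows.

| Separable space $\mathscr F$ | $\kappa$ |
|---|---|
| finite-dimensional | $0$ |
| infinite-dimensional Hilbert | $1/\sqrt2$ |
| $\ell^p$, $1<p\le2$ | $2^{-1/p}$ |
| $\ell^p$ or $L^p[0,1]$, $2\le p<\infty$ | $(1-2^{1-p})^{1/p}$ |
| $C[0,1]$ | $1$ |

The upper bound requires nothing of the law. Conversely, for every vector $a$ with $\|a\|\le\kappa$, some law makes the constant equal to the derivative in the direction $a$ at almost every curve. In an arbitrary infinite-dimensional separable Banach space, this converse holds for $\|a\|\le1-1/\sqrt2$, and no larger radius works for all spaces. We also show that hypothesis (H1) of [2] excludes all these nonzero constants.

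Several ideas are borrowed. Theorem 3.1 is an analogue for homotheties of results on translations due to Feldman [6] and to Okazaki and Takahashi [9]. Lemma 3.2 uses the exchange of centre and neighbour from Stone's lemma [12], with the weights of the Caro–Wei bound (see [1]). The inequalities in Lemma 3.3 are obtained by classical methods (see [14]). Placing heavy points near a Cantor set is the device by which Preiss [10] defeats the Lebesgue differentiation theorem; see Cérou and Guyader [3] for the statistical role of that theorem. Here the device must act at all small radii, in a prescribed direction and with an optimal constant.

## 2 General notations and conditions

Let $(X_i,Y_i)$ be independent copies of a pair $(X,Y)$ with values in $\mathscr F\times\mathbb R$, where $\mathscr F$ is a separable real Banach space. Let $P$ be the law of $X$. The words "almost every" refer to $P$. Balls are closed, and $\phi_x(h)=P(B(x,h))$.

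We write $f(x,y)$, $S(x,y)$ and $\lambda=f/S$ for the conditional density, survival function and hazard function. The value $y$ is fixed, and $D\lambda(x)\in\mathscr F^*$ is the derivative of $\lambda(\cdot,y)$ at $x$. With $K_i=K(\|x-X_i\|/h_K)$ and a distribution function $H$, the estimator of [2,8] is

$$\widehat\lambda(x,y)=\frac{h_H^{-1}\sum_{i=1}^nK_i\,H'((y-Y_i)/h_H)}{\sum_{i=1}^nK_i\,\{1-H((y-Y_i)/h_H)\}}.$$

For $x$ in the support of $P$, put

$$\pi_h(x)=\int K\Big(\frac{\|z-x\|}h\Big)dP(z),\qquad m_h(x)=\frac1{\pi_h(x)}\int K\Big(\frac{\|z-x\|}h\Big)\frac{z-x}h\,dP(z).$$

Thus $\|m_h(x)\|\le1$. We define

$$\mathcal B_h(x)=D\lambda(x)[m_h(x)],\qquad \mathcal B(x)=\lim_{h\to0}\mathcal B_h(x)\quad\text{when the limit exists.}$$

## 3 Asymptotic properties

Conditions (A1) and (A2) are assumed throughout. Condition (A3) is used only in Proposition 3.1.

**(A1)** $K$ is continuous and nonincreasing on $[0,1]$, positive on $[0,1)$ and zero on $(1,\infty)$. It is normalized by $K(0)=1$.

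**(A2)** $f(\cdot,y)$ and $S(\cdot,y)$ are continuously Fréchet differentiable on $\mathscr F$, and $S(\cdot,y)>0$.

**(A3)** $H'$ is a bounded symmetric density with compact support. The functions $f$, $\partial_yf$ and $\partial_y^2f$ exist and are bounded near $(x,y)$. Moreover $h_K\to0$, $h_H^2=o(h_K)$ and $nh_Hh_K^2\pi_{h_K}(x)\to\infty$.

By (A1), $h\mapsto m_h(x)$ is right-continuous, so the conditions imposed below for all small $h$ define Borel sets. By (A2), the closed linear span $W\subset\mathscr F^*$ of the derivatives $D\lambda(x)$ is separable.

**Proposition 3.1.** *If $x$ is in the support of $P$ and (A3) holds, then*
$$\widehat\lambda(x,y)-\lambda(x,y)=\mathcal B_{h_K}(x)\,h_K+o_{\mathbb P}(h_K).$$

**Proof.** Divide the numerator and denominator of $\widehat\lambda$ by $n\pi_{h_K}(x)$. Taylor's formula, first in $y$ and then in $x$, shows that their means are
$$\varphi(x,y)+h_KD_x\varphi(x,y)[m_{h_K}(x)]+o(h_K)+O(h_H^2),$$
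with $\varphi=f$ and $\varphi=S$ respectively. Since $K^2\le K$, both variances are $O(1/(nh_H\pi_{h_K}(x)))=o(h_K^2)$. Apply Chebyshev's inequality and expand the quotient. □

### 3.1 Remarks on the assumptions

We have assumed nothing about $P$. In [2] the following is required at the point $x$.

**(H1)** There is a measure $\mu$ with respect to which every variable $(x-X)/r$, $r>0$, has a density. On $B(0,1)$ this density is positive and has the form $\phi(r)g(x,v)+o(\phi(r))$, where $g(x,\cdot)$ has a finite positive integral.

When the remainder can be integrated, as is done in [2], $m_h(x)$ converges to $-\int K(\|v\|)vg\,d\mu/\int K(\|v\|)g\,d\mu$. Apart from signs, the coefficient of $h_K$ in their bias formula is then $\mathcal B(x)$.

Let $\mathcal D$ be the set of $x$ for which the laws of $(x-X)/r$, $r>0$, are dominated by one $\sigma$-finite measure, which may depend on $x$. Under (H1) these laws have the same null sets inside $B(0,1)$. Replacing $r$ by $Mr$ shows that they have the same null sets inside $B(0,M)$ for every $M$. Hence (H1) implies $x\in\mathcal D$.

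**Theorem 3.1.** *The set $\mathcal D$ is Borel. If $P(\mathcal D)>0$, then $\mathcal D$ lies in a finite-dimensional affine subspace $L$, and the restriction of $P$ to $L$ has a density with respect to Lebesgue measure on $L$. In particular, if (H1) holds at almost every $x$, then $X$ is a finite-dimensional random vector with a density.*

**Proof.** Put $T_{x,t}z=x+t(z-x)$, and write $TP$ for the image of $P$ under a map $T$. Then $x\in\mathcal D$ exactly when the family $(T_{x,t}P)_{t>0}$ is dominated.

*Step 1.* For any finite measure $\nu$, the function $(x,t)\mapsto\|T_{x,t}P-\nu\|_{TV}$ is lower semicontinuous, being a supremum over continuous test functions. We claim that
$$x\in\mathcal D\iff\lim_{t\to1}\|T_{x,t}P-P\|_{TV}=0.\tag{1}$$
A dominated family lies in a separable $L^1$ space. So for each $\varepsilon>0$ there is a Borel set $I\subset(0,\infty)$ of positive Lebesgue measure such that
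$$\|T_{x,t/t'}P-P\|_{TV}=\|T_{x,t}P-T_{x,t'}P\|_{TV}\le\varepsilon\qquad(t,t'\in I).$$
By Steinhaus's theorem, the ratios $t/t'$ cover a neighbourhood of $1$. Conversely, the right side of (1) makes $t\mapsto T_{x,t}P$ continuous, so a mixture over rational $t$ dominates the family. This proves (1), and shows that $\mathcal D$ is Borel.

*Step 2.* Suppose $P(\mathcal D)>0$. By Egorov's theorem, there are a bounded Borel set $A\subset\mathcal D$ with $b=P(A)>0$, and $\delta\in(0,1)$, such that $\|T_{x,t}P-P\|_{TV}\le b/4$ for $x\in A$ and $1-\delta\le t\le1$.

Assume that the support of $P(\cdot\mid A)$ contains $N+1$ affinely independent points. Then some continuous affine map $\Phi:\mathscr F\to\mathbb R^N$ has mean zero and identity covariance under $P(\cdot\mid A)$. Choose $x\in A$ with $|\Phi x|\ge\sqrt N$, and put $\zeta(z)=\langle\Phi z,\Phi x\rangle/|\Phi x|$. Chebyshev's inequality gives $P(|\zeta|\le2)\ge3b/4$. Since $\zeta(T_{x,t}z)=t\zeta(z)+(1-t)|\Phi x|$, it follows that
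$$P(|\zeta-s|\le2)\ge b/2\qquad(0\le s\le\delta\sqrt N).$$
These events are disjoint for $s=0,5,10,\dots$, so $N\le100/(b\delta)^2$. Hence some finite-dimensional affine subspace $L$ has $P(L\cap\mathcal D)>0$. Take one of minimal dimension $d$.

*Step 3.* If $x\notin L$, the uncountably many sets $T_{x,t}L$ are disjoint, and each has positive mass under the corresponding $T_{x,t}P$. This rules out $\sigma$-finite domination, so $\mathcal D\subset L$.

By minimality, $\mathcal D$ contains affinely independent points $x_0,\dots,x_d$. Put $T_{\mathbf t}=T_{x_d,t_d}\circ\dots\circ T_{x_0,t_0}$. By (1) and the triangle inequality, $T_{\mathbf t}P\to P$ in total variation as $\mathbf t\to\mathbf 1$.

For $z\in L$, the polynomial map $\mathbf t\mapsto T_{\mathbf t}z\in L$ has partial derivatives $z-x_i$ at $\mathbf 1$. It has rank $d$ there, and hence Lebesgue-almost everywhere. So the preimage of a Lebesgue-null set $E\subset L$ is null. As $T_{\mathbf t}$ preserves $L$ and its complement, Fubini's theorem gives $(T_{\mathbf t}P)(E)=0$ for Lebesgue-almost every $\mathbf t$. Thus $P(E)=0$. □

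**Remark 3.1.** Diffusions are proposed in [2] as examples for the first part of (H1). However, that part fails at almost every $x$ whenever $P$ charges no finite-dimensional affine subspace. This is the case for Brownian motion.

### 3.2 Upper bounds for the bias constant

**Theorem 3.2.** *Let $P$ be any law on $\mathscr F$.*

*(i) If $L$ is a finite-dimensional affine subspace, then $\liminf_{h\to0}\mathcal B_h(x)\le0\le\limsup_{h\to0}\mathcal B_h(x)$ for almost every $x\in L$.*

*(ii) If $\mathscr F$ is one of the spaces in the table, then for almost every $x$,*
$$\liminf_{h\to0}\mathcal B_h(x)\le\kappa\|D\lambda(x)\|,\qquad\limsup_{h\to0}\mathcal B_h(x)\ge-\kappa\|D\lambda(x)\|.$$
*In particular, $|\mathcal B(x)|\le\kappa\|D\lambda(x)\|$ at almost every point where $\mathcal B$ exists.*

*(iii) Let $\mathscr F=\mathbb R\times\ell^2$ with the norm $|t|+\|u\|_2$, and let $\psi(t,u)=t$. Then $\liminf_{h\to0}\psi(m_h(x))\le1-1/\sqrt2$ for almost every $x$.*

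Theorem 3.1 and part (i) give the following consequence.

**Corollary 3.1.** *At almost every $x$ where (H1) holds and $\mathcal B(x)$ exists, $\mathcal B(x)=0$.*

For $\psi\in\mathscr F^*$ of norm one and $c\ge0$, consider the slice
$$V(\psi,c)=\{v:\|v\|\le1,\ \psi(v)\ge c\}.$$
Call it *narrow* if there are $\alpha\in(0,1)$ and $\eta>0$ such that $\mathbb P(\|Z-Z'\|\le\alpha)\ge\eta$ for all independent identically distributed $Z,Z'$ with values in the slice.

**Proof of Theorem 3.2.** The quantity $\liminf_h\psi(m_h(x))$ is $1$-Lipschitz in $\psi$, and $W$ is separable. It therefore suffices to bound this quantity almost everywhere for each fixed $\psi$ of norm one, and then to apply the result to $\pm D\lambda(x)$.

For (i), Fubini's theorem gives
$$\int_L\frac{\phi_x(2h)}{\phi_x(h)}\,dP(x)=\int\!\!\int_{L\cap B(z,2h)}\frac{dP(x)}{\phi_x(h)}\,dP(z).$$
The set $L\cap B(z,2h)$ is covered by a bounded number of sets of diameter at most $h$. Each contributes at most $1$ to the inner integral, so Lemma 3.1 below applies.

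In (ii), the finite-dimensional case is (i), the case $C[0,1]$ is trivial, and the Hilbert case is that of $\ell^2$. The remaining assertions follow from Lemmas 3.2 and 3.3. □

**Lemma 3.1.** *Let $A$ be Borel and $\gamma>1$. Suppose that $\int_A\phi_x(\gamma h)/\phi_x(h)\,dP(x)$ stays bounded as $h\to0$. Then for each $\psi$ of norm one, $\liminf_h\psi(m_h(x))\le0$ for almost every $x\in A$.*

**Lemma 3.2.** *If $V(\psi,c)$ is narrow, then $\liminf_h\psi(m_h(x))\le c$ for almost every $x$.*

**Lemma 3.3.** *In the $\ell^p$ and $L^p$ spaces of the table, $V(\psi,c)$ is narrow whenever $c>\kappa$. In the setting of Theorem 3.2(iii), it is narrow whenever $c>1-1/\sqrt2$.*

**Proof of Lemma 3.1.** Suppose not. After shrinking $A$, we may assume that it is a compact subset of the support, that $P(A)>0$, and that
$$\psi(m_h(z))\ge c>0\qquad(z\in A,\ h<h_0).\tag{2}$$
For each $h$, compactness shows that $\phi_x(h)$ is bounded away from zero on $A$.

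Fix $R\ge2$. Telescoping over $O(\log R)$ radii and using $\log t\le t$, we obtain for small $h$
$$\int_A\log\frac{\phi_x((R+2)h)}{\phi_x(h/2)}\,dP(x)\le C\log R,$$
where $C$ does not depend on $R$. Put $N=2C/P(A)$. By Markov's inequality, the set
$$A'=\{x\in A:\phi_x((R+2)h)\le R^N\phi_x(h/2)\}$$
has mass at least $P(A)/2$. Define the bounded Lipschitz weight
$$u(z)=\sup_{x\in A'}\frac{\big(e^{-c\|z-x\|/(2h)}-e^{-cR/2}\big)_+}{\phi_x((R+2)h)},$$
and let $I=\int_Au\,\pi_h\,dP$. Since $\pi_h(z)\ge K(1/2)\phi_z(h/2)$, taking $x=z$ on $A'$ gives
$$I\ge\tfrac12P(A)K(1/2)(1-e^{-cR/2})R^{-N}.\tag{3}$$

Let $z,z'$ be in the support, with $\|z-z'\|\le h$. If $x$ contributes a nonzero term to $u(z)$, then $B(x,(R+2)h)$ contains $B(z,h)$ and $B(z',h)$. Using also $1-e^{-c/2}\le c/2$, we get
$$u(z)\le\frac1{\phi_{z'}(h)},\qquad u(z)-u(z')\le\frac c2\Big(u(z)+\frac{e^{-cR/2}}{\phi_z(h)}\Big).\tag{4}$$

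Write $k(z,z')=K(\|z-z'\|/h)$. By (2),
$$cI\le\int_A\int k(z,z')\,\frac{\psi(z'-z)}h\,u(z)\,dP(z')\,dP(z).$$
By antisymmetry, the part over $A\times A$ is at most
$$\frac12\iint_{A\times A}k\,|u(z)-u(z')|\,dP\,dP=\iint_{A\times A}k\,(u(z)-u(z'))_+\,dP\,dP\le\frac c2\big(I+e^{-cR/2}\big).$$
By the first inequality in (4), the part with $z'\notin A$ is at most $P(0<\operatorname{dist}(\cdot,A)\le h)$, which tends to $0$ with $h$. Hence $\limsup_{h\to0}I\le e^{-cR/2}$. For large $R$ this contradicts (3). □

**Proof of Lemma 3.2.** Write $V=V(\psi,c)$. If the claim fails, there are $\varepsilon>0$ and a compact subset $A$ of the support, of positive mass, on which $\psi(m_h)\ge c+\varepsilon$ for all $h<h_0$. Fix $\beta\in(\alpha,1)$. Since $\psi\le c+\mathbf 1_V$ on the unit ball,
$$P(x+hV)\ge\varepsilon\pi_h(x)\ge\varepsilon K(\beta)\phi_x(\beta h)\qquad(x\in A).\tag{5}$$

For fixed $z$, let $\nu$ be the finite measure $dP(x)/\phi_x(\alpha h)$ on $A_z=A\cap(z-hV)$, and let $M$ be its mass. Narrowness, the inequality $2st\le s^2+t^2$ and symmetry give
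$$\eta M^2\le(\nu\otimes\nu)\{\|x-x'\|\le\alpha h\}\le\iint_{A_z\times A_z}\frac{\mathbf 1\{\|x-x'\|\le\alpha h\}}{\phi_x(\alpha h)^2}\,dP(x')\,dP(x)\le M.$$
Thus $M\le1/\eta$. Integrating in $z$ with respect to $P$ and using (5), we find
$$\int_A\frac{\phi_x(\beta h)}{\phi_x(\alpha h)}\,dP(x)\le\frac1{\varepsilon\eta K(\beta)}.$$
Lemma 3.1, with $\gamma=\beta/\alpha$, now contradicts the choice of $A$. □

**Proof of Lemma 3.3.** It suffices to split the slice into a finite number $N$ of Borel pieces, and to find $b<1$, such that $\mathbb E\|Z-Z'\|^p\le b$ for independent identically distributed variables in any one piece. Indeed, some piece has probability at least $1/N$. Conditioning on it and applying Markov's inequality gives narrowness with $b<\alpha^p<1$ and $\eta=N^{-2}(1-b/\alpha^p)$.

*Case $p\ge2$.* For scalar variables $U$ on a probability space $(\Omega,Q)$, consider the linear map
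$$U\mapsto\big(\mathbb EU,\ (U(\omega)-U(\omega'))/2\big).$$
Its values are functions on the disjoint union of a point of mass $1$ and $(\Omega^2,2\,Q\otimes Q)$. The map is an isometry for the $L^2$ norms and a contraction for the $L^\infty$ norms. By the Riesz–Thorin theorem,
$$|\mathbb EU|^p+2^{1-p}\mathbb E|U-U'|^p\le\mathbb E|U|^p,$$
where $U'$ is an independent copy. Integrating over the coordinates gives, on the whole slice,
$$\mathbb E\|Z-Z'\|^p\le2^{p-1}(1-\|\mathbb EZ\|^p)\le2^{p-1}(1-c^p)<1.$$

*Case $\ell^p$, $1<p<2$.* Choose a finite coordinate projection $\Pi$ with $\|\psi-\psi\circ\Pi\|\le\varepsilon$. On the slice, $\|v-\Pi v\|^p\le1-(c-\varepsilon)^p$. Split the slice into finitely many pieces whose images under $\Pi$ have diameter at most $\varepsilon$. The kernel $|s|^p+|t|^p-|s-t|^p$ is positive semidefinite, being twice the covariance of a fractional Brownian motion. Hence $\mathbb E|U-U'|^p\le2\mathbb E|U|^p$. On each piece, therefore,
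$$\mathbb E\|Z-Z'\|^p\le\varepsilon^p+2\{1-(c-\varepsilon)^p\},$$
which is less than $1$ for small $\varepsilon$.

*Case $\mathbb R\times\ell^2$.* Use the exponent $p=1$, and split the range of the first coordinate into intervals of length $\varepsilon$. The second component has norm at most $1-c$. On each piece, $\mathbb E\|Z-Z'\|\le\varepsilon+\sqrt2(1-c)$, which is less than $1$ for small $\varepsilon$. □

### 3.3 Laws attaining the bounds

**Theorem 3.3.** *Let $\mathscr F$ be infinite-dimensional, and fix a model satisfying (A2). Let $a\in\mathscr F$, and suppose that either*

*(i) $\mathscr F$ is one of the spaces in the table and $\|a\|\le\kappa$, or*

*(ii) $\|a\|\le1-1/\sqrt2$.*

*Then there is a nonatomic law $P$ with bounded support such that, for almost every $x$ and every kernel satisfying (A1),*
$$\mathcal B(x)=D\lambda(x)[a].$$
*Moreover, for almost every $x$, $\phi_x(th)/\phi_x(h)\to0$ as $h\to0$ for each $t<1$.*

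All the constructions use one rooted tree. Put $n_0=w_0=1$. Give each vertex of level $k$ exactly $2^{k+1}/w_k$ children, let $n_{k+1}$ be the number of vertices of level $k+1$, and put $w_{k+1}=w_k/(2^{k+2}n_{k+1})$. Then
$$\frac1{n_{k+1}}\le2^{-k-1}w_k,\qquad\sum_{j>k}n_jw_j\le2^{-k-1}w_k.\tag{6}$$
We write $|v|$ for the level of a vertex, $\omega|k$ for the vertex of level $k$ on an infinite branch $\omega$, and $\wedge$ for the last common vertex.

Call $a$ *admissible* if there exist:

- points $q_u\in\mathscr F$, indexed by the vertices and the branches;
- vectors $a_k$ with $\|a_k\|\le1$ and $\psi(a_k)\to\psi(a)$ for all $\psi\in W$;
- nonincreasing sequences $0<\rho_k\le\sigma_k\to0$, with $\rho_{k+1}/\rho_k\to1$ and $\sigma_{k+1}/\sigma_k\to1$;
- numbers $\theta<1$ and $\varepsilon_k\to0$;

such that (T1)–(T3) below hold for all large $k$, and (T4) holds.

**(T1)** $\|q_{\omega|k}-q_\omega\|\le\theta\sigma_k$ and $\|\rho_ka_k+q_{\omega|k}-q_\omega\|\le(1+\varepsilon_k)\rho_k$ for every $\omega$.

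**(T2)** $\|\rho_ja_j+q_v-q_\omega\|\ge(1-\varepsilon_k)\rho_j$ whenever $|v|=j$ and $|v\wedge\omega|=k$.

**(T3)** $\|q_\omega-q_{\omega'}\|\ge(1-\varepsilon_k)\sigma_k$ whenever $|\omega\wedge\omega'|=k$.

**(T4)** $\sup_\omega|\psi(q_{\omega|k}-q_\omega)|=o(\rho_k)$ for every $\psi\in W$.

**Proof of Theorem 3.3.** By Lemmas 3.5 and 3.6 below, $a$ is admissible. Take the law of Lemma 3.4. The first limit in (7) is the assertion on $\phi_x$. The second gives $\psi(\bar m_h(x))\to\psi(a)$, where $\bar m_h$ denotes $m_h$ for the uniform kernel.

A general kernel has the form $K(s)=\nu([s,1])$ for a probability $\nu$ on $(0,1]$. Therefore
$$m_h(x)=\frac{\int t\,\bar m_{th}(x)\,\phi_x(th)\,d\nu(t)}{\int\phi_x(th)\,d\nu(t)}.$$
For $t_1<t_2<1$, the weight of $(0,t_1]$ in this average is at most $\phi_x(t_1h)/(K(t_2)\phi_x(t_2h))$, which tends to $0$. Thus $\psi(m_h(x))\to\psi(a)$ for all $\psi\in W$. Take $\psi=D\lambda(x)$. □

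**Lemma 3.4.** *If $a$ is admissible, there is a nonatomic law with bounded support such that, for almost every $x$ and all $\psi\in W$,*
$$\frac{\|X-x\|}h\to1,\qquad\frac{\psi(X-x)}h\to\psi(a)\tag{7}$$
*in conditional probability given $X\in B(x,h)$, as $h\to0$.*

**Lemma 3.5.** *In case (i), $a$ is admissible.*

**Lemma 3.6.** *In case (ii), $a$ is admissible.*

**Proof of Lemma 3.4.** Enlarge $\varepsilon_k$ so that it is positive and nonincreasing, with $\sigma_{k+1}\ge(1-\varepsilon_k)\sigma_k$. Put $\delta_k=4\varepsilon_k/(1-\theta)$. Choose $k_0\ge1$ such that (T1)–(T3) hold from $k_0$ on and $2\varepsilon_{k_0}+\delta_{k_0}\le1/2$. Keep only one vertex of level $k_0$, its descendants and the branches through it.

By (T1) and (T3), $\omega\mapsto q_\omega$ is continuous and injective. Let $\Sigma$ be its compact image, and let $P_0$ be the law of $q_\omega$ for a uniform random branch.

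*Step 1: small balls near $\Sigma$.* For $|v|=j$, define
$$c_v=q_v+(1-\delta_j)\rho_ja_j,\qquad r_j=\min\{(1-2\varepsilon_j)\sigma_j,\ (1+2\varepsilon_j+\delta_j)\rho_j\}.$$
Then $r_j\sim\rho_j$. If $\omega$ passes through $v$, convexity and (T1) give
$$\|c_v-q_\omega\|\le\{(1-\delta_j)(1+\varepsilon_j)+\delta_j\theta\}\sigma_j\le(1-3\varepsilon_j)\sigma_j.$$
Also $\|c_v-q_\omega\|\le(1+\varepsilon_j+\delta_j)\rho_j$. Together with (T2), this shows that every $z\in B(c_v,\varepsilon_j\rho_j)$ satisfies
$$\|z-q_\omega\|\le r_j\quad\text{if }\omega\text{ passes through }v,\tag{8}$$
$$\|z-q_\omega\|\ge(1-2\varepsilon_i-\delta_i)\rho_j\ge\rho_j/2\quad\text{for every }\omega,\text{ where }i=|v\wedge\omega|.\tag{9}$$
These balls therefore avoid $\Sigma$ and accumulate only on $\Sigma$. By taking distinct centres and then small positive radii, choose pairwise disjoint closed balls $U_v\subset B(c_v,\varepsilon_j\rho_j)$. Each $U_v$ is at positive distance from $\Sigma\cup\bigcup_{v'\ne v}U_{v'}$.

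*Step 2: the law.* Let $U$ be a ball containing all these sets. Let $T_v$ be the map of the form $z\mapsto tz+b$, $t>0$, that takes $U$ onto $U_v$. By (6), $w_*=1-\sum_vw_{|v|}\ge1/2$. Define
$$P=w_*\sum_{n\ge0}\ \sum_{v_1,\dots,v_n}w_{|v_1|}\cdots w_{|v_n|}\;T_{v_1}\cdots T_{v_n}P_0.$$
This is a nonatomic probability on $U$, and
$$P=w_*P_0+\sum_vw_{|v|}T_vP.$$
In a neighbourhood of $U_v$, $P$ coincides with $w_{|v|}T_vP$. So if (7) holds at $x$, it holds at $T_vx$. It therefore suffices to prove (7) at each $x=q_\omega\in\Sigma$.

*Step 3: the mass of $B(x,h)$.* For $h<r_{k_0}$, let $k>k_0$ be the least index with $r_k\le h$. Then $h\sim\rho_k$. By (8), $B(x,h)$ contains $U_{\omega|k}$, so $\phi_x(h)\ge w_k$.

We have $h<(1-\varepsilon_i)\sigma_i$ for $k_0\le i\le k$. For $i<k$ this follows from $h<r_i$. For $i=k$ it follows from
$$h<(1-2\varepsilon_{k-1})\sigma_{k-1}\le(1-\varepsilon_k)\sigma_k.$$
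By (T3) and (6), $P_0(B(x,h))\le n_{k_0}/n_{k+1}=o(w_k)$. By (6) again, the balls $U_v$ with $|v|>k$ have total mass $o(w_k)$. With conditional probability tending to one, therefore, $X$ lies in some $U_v$ with $|v|\le k$.

*Step 4: the position of this mass.* Let $z\in U_v\cap B(x,h)$, with $j=|v|\le k$ and $i=|v\wedge\omega|$. By (9), $\rho_j\le2h$. Take a branch $\omega'$ through $v$. If $i<j$, then (T3) and (8) give
$$\rho_i/2\le\|q_\omega-q_{\omega'}\|\le h+r_j\le4h.$$
In all cases $\rho_i\le8h$, so $i,j\to\infty$ uniformly as $h\to0$. Since $\rho_j\ge\rho_k\sim h$, inequality (9) now yields $\rho_j\sim h$ and $\|z-x\|\sim h$.

Finally,
$$q_v-q_\omega=(q_{\omega'|j}-q_{\omega'})+(q_{\omega'}-q_{\omega'|i})+(q_{\omega|i}-q_\omega).$$
By (T4), $\psi(q_v-q_\omega)=o(h)$. Hence $\psi(z-x)=\rho_j\psi(a_j)+o(h)=h\psi(a)+o(h)$, uniformly over these $z$. This proves (7). □

**Proof of Lemma 3.5.** Identify a Hilbert space with $\ell^2$, and put $p=\infty$ for $C[0,1]$. Take a sequence of disjointly supported unit vectors and divide it into finite groups. The $k$-th group consists of a spare vector $e'_k$ and $2^{n_k}$ others. The span of these others contains unit vectors $e_v$, $|v|=k$, at mutual distance
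$$d=\max(2^{1/p},2^{1-1/p}).$$
For $p\le2$, use basis vectors. For $p\ge2$, use the normalized coordinate functions on $\{-1,1\}^{n_k}$. Put $\rho_k=\sigma_k=1/(k+1)$, $s_k=\rho_k/d$ and $\theta=1/d$.

*Case $p<\infty$.* Note that $\kappa^p+d^{-p}=1$. For a vertex or branch $u$, define
$$q_u=\sum_{1\le j\le|u|}(s_{j-1}^p-s_j^p)^{1/p}\,e_{u|j}.$$
Then $\|q_{\omega|k}-q_\omega\|=s_k$, and $\|q_\omega-q_{\omega'}\|=\rho_k$ when $|\omega\wedge\omega'|=k$. This gives (T3) and the first half of (T1).

Choose $t_j\in[0,2]$ such that $a_j=a+t_je'_j$ has norm $\kappa$. Then $a_j\to a$ weakly. Let $E_k$ be the union of the supports of the $e_v$ with $|v|>k$, and put $\eta_k=\|a\mathbf 1_{E_k}\|$, so that $\eta_k\to0$. For $z$ supported in $E_k$,
$$\Big|\,\|\rho_ja_j+z\|-(\rho_j^p\kappa^p+\|z\|^p)^{1/p}\Big|\le2\eta_k\rho_j.$$
If $|v|=j$ and $|v\wedge\omega|=k$, then $z=q_v-q_\omega$ is supported in $E_k$ and $\|z\|\ge s_j$, with equality when $k=j$. This gives (T2) and the rest of (T1). Condition (T4) holds because the restriction to $E_k$ of any element of the dual tends to zero in norm.

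*Case $C[0,1]$.* Take the functions of the $k$-th group to be supported in $(2^{-k},2^{1-k})$, and put $q_u=\sum_{1\le j\le|u|}s_{j-1}e_{u|j}$. Again (T3) and the first half of (T1) are immediate.

Let $\chi_j$ be a continuous function with values in $[0,1]$ that vanishes on $[2^{-j^2},2^{1-j}]$ and equals one outside $(2^{-j^2-1},2^{2-j})$. Put $a_j=\chi_ja+e'_j$. Then $\|a_j\|=1$, and $a_j\to a$ pointwise, hence weakly. We have
$$\|\rho_ka_k+q_{\omega|k}-q_\omega\|\le\rho_k+s_{k^2},$$
which completes (T1). Evaluation at a point where $|e'_j|=1$ gives (T2). Condition (T4) holds because the mass that a finite measure gives to $(0,2^{-k})$ tends to zero. □

**Proof of Lemma 3.6.** We use two classical facts.

- By Dvoretzky's theorem [5], $\mathscr F$ has subspaces of every finite dimension that are $2$-isomorphic to Euclidean space. Normalizing a standard Gaussian vector in such a subspace gives, for any $\tau>0$, a finite-dimensional centred Gaussian vector $G$ with $\mathbb E\|G\|=1$ and $\sup_{\|\psi\|\le1}\operatorname{Var}\psi(G)\le\tau^2$.
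- By the Gaussian Poincaré inequality, a $1$-Lipschitz function of a finite-dimensional Gaussian vector $Z$ has variance at most $\sup_{\|\psi\|\le1}\operatorname{Var}\psi(Z)$.

Take such vectors $G_i$ for a decreasing sequence $\tau_i$, to be fixed in Step 2. Put $J_0=0$ and $J_i=J_{i-1}+i^2$. Attach independent vectors $\xi_v$ to the vertices, where $\xi_v$ is distributed as $2^{-i}i^{-1}G_i$ when $J_{i-1}<|v|\le J_i$. Define $q_u=\sum_{1\le j\le|u|}\xi_{u|j}$.

*Step 1: the scales.* Let $Z_k$ have the law of $q_\omega-q_{\omega|k}$, and let $s_k=\mathbb E\|Z_k\|$. Suppose that $J_{i-1}\le k<J_i$. Along a branch, the sum over the $l$-th block of levels is distributed as $2^{-l}G_l$. Jensen's inequality and the triangle inequality give
$$2^{-i-1}\le s_k\le2^{1-i},\qquad 0\le\mathbb E\|b+Z_k\|-\mathbb E\|b+Z_{k+1}\|\le2^{-i}/i\quad(b\in\mathscr F).$$
By symmetry, $\mathbb E\|b+Z_k\|\ge s_k$.

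The function $\rho\mapsto\rho-\mathbb E\|\rho a+Z_k\|$ increases with slope at least $1-\|a\|\ge1/\sqrt2$. Let $\rho_k$ be its zero. Then
$$s_k\le\rho_k\le\sqrt2\,s_k,\qquad0\le\rho_k-\rho_{k+1}\le\sqrt2\,2^{-i}/i.$$
Put $\sigma_k=\sqrt2\,s_k$, $a_k=a$ and $\theta=3/4$. These sequences have the required properties.

*Step 2: a good realization.* Let $(\psi_n)$ be dense in the unit ball of $W$. For each $i$, consider all pairs of vertices $u,u'$ of level at most $J_{2i}$ with $|u\wedge u'|\ge J_{i-1}$, and the variables
$$\|b+q_u-q_{u'}\|\quad\big(b=0\text{ or }b=\rho_ja,\ j\le J_{2i}\big),\qquad\psi_n(q_u-q_{u'})\quad(n\le i).$$
The length $M_i$ of this list depends only on $i$ and the tree. Each variable has variance at most $2\sum_{l\ge i}4^{-l}\tau_l^2\le3\cdot4^{-i}\tau_i^2$. Choose the $\tau_i$ so that $\sum_i3i^2\tau_i^2M_i<1$. By Chebyshev's inequality, there is a realization in which, for every $i$, each variable in the $i$-th list is within $2^{-i}/i$ of its mean. Fix this realization.

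In particular, $\|\xi_v\|\le2^{1-l}/l$ in the $l$-th block, so the series $q_\omega$ converge uniformly. Truncating at level $J_{2i}$ changes $q_u$ by at most $\sum_{l>2i}l\,2^{1-l}=o(2^{-i})$, both in this realization and in expected norm. Also $\rho_j=O(4^{-i})$ for $j>J_{2i}$. Consequently,
$$\|b+q_u-q_{u'}\|=\mathbb E\|b+q_u-q_{u'}\|+o(s_k),\tag{10}$$
uniformly over vertices and branches with $|u\wedge u'|=k$, and over $b\in\{0\}\cup\{\rho_ja:j\ge0\}$.

*Step 3: the conditions.* The means of the norms in (T1) are $s_k$ and $\rho_k$. The mean in (T3) is $\sigma_k$, since $q_\omega-q_{\omega'}$ is distributed as $\sqrt2Z_k$. In (T2), Jensen's inequality shows that the mean is at least $\mathbb E\|\rho_ja+Z_k\|\ge\max(\rho_j,s_k)$. So (10) gives (T1)–(T3).

The same truncation gives (T4) for each $\psi_n$. It extends to all of $W$ by density, because $\|q_{\omega|k}-q_\omega\|\le\sqrt2\rho_k$ for large $k$. □

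## 4 Remarks and commentary

1. **Sharpness in one model.** Take the proportional hazards model $\lambda(x,y)=e^{\psi(x)}$, $y>0$, where $\psi\in\mathscr F^*$ is nonzero and attains its norm. In each infinite-dimensional space of the table, Theorem 3.3 and Proposition 3.1 give a law for which, under (A3),
$$\frac1{h_K}\Big(\frac{\widehat\lambda(x,y)}{\lambda(x,y)}-1\Big)\xrightarrow{\ \mathbb P\ }\kappa\|\psi\|\qquad\text{for almost every }x.$$
By Theorem 3.2, no law has a larger bias constant on a set of positive probability. The same model and Theorem 3.2(iii) show that the radius $1-1/\sqrt2$ in Theorem 3.3(ii) cannot be increased.

2. **A characterization of infinite dimension.** A separable Banach space is infinite-dimensional if and only if, for some law and some model satisfying (A2), $\mathcal B$ exists and is nonzero with positive probability. Our examples satisfy the small ball condition in hypothesis (H4) of [2], with limit $\mathbf 1_{\{1\}}$. It is (H1) that excludes them.

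3. **The origin of $1/\sqrt2$.** A persistent bias requires many curves to be attracted by the same mass while lying outside one another's windows. In a Hilbert space, the vectors $ce+\sqrt{1-c^2}\,e_i$, with $e,e_1,e_2,\dots$ orthonormal, are at mutual distance at least $1$ exactly when $|c|\le1/\sqrt2$.

4. **Other targets.** The proofs concern only $m_h(x)$, so they apply to any continuously differentiable regression function, conditional density or conditional distribution function. For instance, in a Hilbert space and for a continuously differentiable regression operator $r$, the constant $\varphi'(0)M_0/M_1$ of [7] is at most $\|Dr(x)\|/\sqrt2$ in absolute value at almost every curve where their assumptions hold.

5. **Scope.** The bounds concern the limit as $h\to0$ through all values, outside a null set of curves. They do not bound the bias at exceptional points or along every particular sequence of bandwidths. The extremal laws are built for the purpose and are not standard processes. We have not determined the sharp factor for spaces outside the table, such as $L^p[0,1]$ with $1<p<2$.
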